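# Minimax Limits of Weight-Blind Matching Methods for Population Inference from Volunteer Cohorts

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Matching methods build pseudo-weights for a volunteer cohort by dividing the weight of each reference survey unit among cohort units. Wang, Graubard, Katki, and Li showed that matching on an unweighted propensity score (PS) relies on a strong exchangeability assumption (SEA), which they avoided by putting the survey weights into the PS fit. We determine when the weights must enter the matching. Call a matching weight-blind if its nonnegative shares are computed from covariates alone, without weights or outcomes. Assume independent sampling, bounded data of fixed dimension, a logistic PS, and survey weights that are log-linear in $k\ge2$ design variables, with bounded coefficients. For cohort size $n_c$ and survey size $n_s$, we prove that the minimax root mean squared error of weight-blind matching has order $n_s^{-1/2}+n_c^{-1/2}+n_c^{-2/k}$. With comparable sample sizes, root-$n$ accuracy is therefore possible exactly when $k\le4$. The rate-optimal matching needs neither the SEA nor smoothness of the outcome regression or covariate distribution. For normal covariates with identity covariance and $k$ proportional to $\log n_c$, we find the exact positive limit of the minimax error, provided $n_s/(\log n_c)^2\to\infty$.

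Keywords: Nonprobability cohorts, kernel weighting, strong exchangeability, minimax lower bound, sequential hot deck.

# 1 INTRODUCTION

A volunteer cohort can be made more representative by borrowing the weights of a probability survey. Subclassification (Lee and Valliant, 2009), sample matching (Rivers, 2007), and kernel weighting (KW) (Wang et al., 2020a; Kern, Li, and Wang, 2021) do this in two stages. They first decide, from the unweighted samples, which cohort units stand in for each survey unit. They then pass the survey weights along these links. This keeps variable weights out of the PS fit, and one set of links can serve several sets of weights.

Wang et al. (2020b) found a flaw in this approach. Matching on the unweighted PS can be inconsistent under a correct propensity model, unless the SEA holds. Their KW.W and KW.S methods repair the flaw by fitting the PS with the survey weights. Li (2024) instead supplements the unweighted PS with a model for the weights. The negative result concerns one matching score, however. It leaves open whether another score, distance, or assignment algorithm could succeed without seeing the weights.

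In this paper, we answer that question for all matchings computed from covariates alone. The answer depends on the number $k$ of design variables on which the weights may depend. Every such matching has worst-case error at least of order $n_c^{-2/k}$, even when participation, survey selection, and the outcome mean are all log-linear (Section 3). For bounded data and a logistic PS, we construct a matching that attains this order, up to ordinary sampling error (Section 4). For normal covariates of growing dimension, we obtain the exact limiting error (Section 5).

The exponent has been seen for particular estimators. With $p$ covariates, nearest neighbor matching has bias of order $n^{-2/p}$ when the outcome regression and covariate densities are smooth and the supports are suitably regular (Abadie and Imbens, 2006; Viel, Truquet, and Yamane, 2025). Jin (2026) finds imbalance of the same order for optimal matching without replacement. Holzmann and Meister (2024) reach root-$n$ rates for smooth regressions by local polynomial fits, whose shares can be negative. Hirukawa and Prokhorov (2018) study the related bias of regressions fitted to matched files.

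Our lower bound covers every weight-blind algorithm, in models where root-$n$ estimation is otherwise possible. Our upper bound requires a propensity model, which the nearest neighbor results do not. In exchange, it allows any bounded outcome and any bounded covariate distribution, and its exponent counts only the design variables.

# 2 BASIC SETTING

Let $F$ be the population distribution of an outcome $y$ and a $p$-vector $x$ of covariates, including an intercept. The target is $\mu=E_F(y)$. Let $P_c$ and $P_s$ be the distributions of $(x,y)$ for a cohort unit and a survey unit, with expectations $E_c$ and $E_s$. We assume the following throughout.

**A1.** The densities of $P_c$ and $P_s$ relative to $F$ are proportional to positive functions $\pi^{(c)}(x)$ and $\pi^{(s)}(x)$.

**A2.** The cohort $s_c$ and survey $s_s$ are independent i.i.d. samples of sizes $n_c$ and $n_s$ from $P_c$ and $P_s$. The outcome is unobserved in $s_s$.

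**A3.** The survey weight $d=d(z)\propto1/\pi^{(s)}(x)$ is a function of a known $k$-dimensional subvector $z$ of $x$, the design variables.

These assumptions describe sampling with replacement and with probability proportional to size. We normalize the weights so that $E_s(d)=1$, and hence $\mu=E_s(dy)$. Write $n=\min(n_c,n_s)$, $d_j=d(z_j)$, and $|\cdot|$ for the Euclidean norm.

Let $L(x)$ be the density of $P_s$ relative to $P_c$. The unweighted PS is $\tilde p=n_c/\{n_c+n_sL(x)\}$. The SEA requires $E(y\mid\tilde p)$ to agree under $P_c$, $P_s$, and $F$. The unweighted logistic model (3.2) of Wang et al. (2020b) says that $L$ is log-linear. If $d$ is also log-linear, then so is $\pi^{(c)}\propto1/(dL)$, and their weighted model (4.2) holds as well.

A *matching* is an array of shares $T_{ji}\ge0$, for $j\in s_s$ and $i\in s_c$, with $\sum_iT_{ji}=1$. It gives pseudo-weights $w_i=\sum_jd_jT_{ji}$ and the estimator

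$$\hat\mu_T=\frac{\sum_iw_iy_i}{\sum_iw_i}=\frac{\sum_jd_j\hat y_j}{\sum_jd_j},\qquad \hat y_j=\sum_iT_{ji}y_i. \tag{2.1}$$

The version for a known population size is $\tilde\mu_T=n_s^{-1}\sum_jd_j\hat y_j=\bar d\,\hat\mu_T$, where $\bar d=n_s^{-1}\sum_jd_j$.

We call $T$ **weight-blind** if it is a function only of the covariates of the two samples and of independent random numbers. The original KW method is weight-blind for any kernel, bandwidth, and unweighted PS learner. KW.W and KW.S are not. For a class $\mathcal P$ of populations and designs, define

$$\mathcal R(\mathcal P)=\inf_{T\text{ weight-blind}}\ \sup_{\mathcal P}\ \{E(\hat\mu_T-\mu)^2\}^{1/2}.$$

# 3 A LOWER BOUND FOR WEIGHT-BLIND MATCHING METHODS

Fix mutually absolutely continuous covariate distributions for the two samples. The matching may know both, and hence the true $\tilde p$. Suppose that $z$ has a density under $P_s$ with finite differential entropy $h$, and put $\nu=e^{2h/k}/(2\pi e)$.

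Let $u$ range over the $2k$ signed coordinate vectors of $\mathbb R^k$. Fix $c>0$, and fix $\gamma>0$ with $E_s\exp(\gamma u^Tz)<\infty$ for all such $u$. Let $F_u$ be a population with $y\ge0$ that produces the given covariate distributions and satisfies

$$d(z)\propto\exp(\gamma u^Tz),\qquad E(y\mid x)=c\exp(-\gamma u^Tz). \tag{3.1}$$

Thus the survey oversamples in proportion to risk, and both depend on a single design variable.

**Theorem 1.** *Under* **A1**–**A3**, *for all $n_c,n_s,k\ge1$ and every weight-blind matching, one of the populations $F_u$ has*

$$\frac{E(\tilde\mu_T)-\mu}{\mu}\ \ge\ \frac{\gamma^2\nu}{2}\,n_c^{-2/k}. \tag{3.2}$$

*If $z\in[-1,1]^k$, the same population has $E|\hat\mu_T-\mu|/\mu\ge\frac12e^{-2\gamma}\gamma^2\nu\,n_c^{-2/k}$ (proof in Appendix A.1).*

A mismatch between a survey unit and its cohort partner has opposite first-order effects under $u$ and $-u$. Its second-order effect is positive under both, and nonnegative shares cannot cancel it. The same mechanism limits the accuracy of positive linear operators in approximation theory (Korovkin, 1960).

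*A Simple Example*

Let $z$ be normal with identity covariance in the survey. Then $\nu=1$ and $\gamma^2=\log(1+\mathrm{CV}^2)$, where CV is the coefficient of variation of the weights. Take $n_c=20{,}050$ and CV $=58\%$, the values in the data analysis of Wang et al. (2020b). For these hypothetical populations, the bound (3.2) on relative bias is about 0.1% at $k=4$, 2.0% at $k=10$, and 5.4% at $k=20$. Enlarging the survey does not reduce it.

# 4 A MATCHING METHOD THAT ATTAINS THE LOWER BOUND

Fix $p>k\ge2$, $\Lambda\ge3$, and $0<\alpha\le2$. Let $\mathcal P_\alpha$ contain all populations and designs that satisfy the following conditions.

**C1.** $y\in[0,1]$ and $x\in[-1,1]^p$.

**C2.** $L(x)=\exp(\theta^Tx)$ for an unknown $\theta$ with $\|\theta\|_1\le\log\Lambda$.

**C3.** There are vectors $v(z)$ such that, for all $z,z'$ in the support of the design variables, $d(z)\le\Lambda$, $|v(z)|\le\Lambda$, and

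$$|d(z')-d(z)-v(z)^T(z'-z)|\le\Lambda|z'-z|^\alpha .$$

Condition **C3** is Hölder smoothness of the weights. Let $\mathcal P_{\log}$ be the subclass of $\mathcal P_2$ in which $\log d$ is affine. A single design variable can be handled by appending a constant coordinate. The letter $C$ denotes constants that depend only on $k$ and $\Lambda$.

Our method thins the cohort with the unweighted PS so that it resembles the survey. It then applies a sequential hot deck (see Andridge and Little, 2010): the pooled units are placed on a cycle, and each survey unit is matched to the next cohort unit. The main task is to choose the cycles.

### 4.1 Removing First-Order Mismatch by Repeated Sorting

Consider points $z_1,\dots,z_M\in[-1,1]^k$ and a number $0<\rho\le1/2$. For a cyclic ordering with successor map $\sigma$, put

$$Q^\sigma_{ij}=\frac{1-\rho}{2}\sum_{r=1}^{M-1}\rho^{r-1}\big[1\{j=\sigma^r(i)\}+1\{i=\sigma^r(j)\}\big].$$

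This matrix is symmetric, with row sums at most one. To interpret it, let each unit independently be a recipient with probability $\rho$ and a donor otherwise, and traverse the cycle in a random direction. Then $Q^\sigma_{ij}$ is the probability that $j$ is the first donor after $i$, given that $i$ is a recipient.

Distances between neighbors are typically of order $M^{-1/k}$, which is too large. We need the signed displacements at each unit to cancel when averaged over cycles.

We use a Hilbert curve, a continuous map $H$ from $[0,1]$ onto $[-2,2]^k$ with $|H(t)-H(t')|\le C|t-t'|^{1/k}$ (see He and Owen, 2016). To sort points along $H$, order them by their smallest preimages, break ties by index, and close the list into a cycle.

Start with $b_i^1=0$. For $t=1,\dots,M^2$, do the following.

1. Sort the shifted points $z_i-b_i^t$ along $H$ to obtain a cycle $\sigma_t$.
2. Compute each unit's displacement $g_i^t=\sum_jQ^{\sigma_t}_{ij}(z_j-z_i)$.
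3. Let $b_i^{t+1}$ be the projection of $b_i^t+g_i^t/(2M\sqrt k)$ onto the unit ball.

A unit whose partners have been to its right is thus shifted to the left for the next sort. Let $\bar Q$ be the average of the $M^2$ matrices $Q^{\sigma_t}$.

**Lemma 1.** *For $k\ge2$ and any $M\ge1$ points in $[-1,1]^k$,*

$$\sum_i\Big|\sum_j\bar Q_{ij}(z_j-z_i)\Big|+\sum_{i,j}\bar Q_{ij}|z_j-z_i|^2\le CM^{1-2/k}$$

*(proof in Appendix A.2).*

The proof combines space-filling tours (Platzman and Bartholdi, 1989), the change of variables of Minty (1962), and online gradient steps (Zinkevich, 2003).

### 4.2 The Repeated Sorting (RS) Matching

One *run* of the method has three steps.

*Step 1 (unweighted PS).* Shuffle each sample and put $m=\lfloor n/2\rfloor$. For each $a\le m$, use a fair coin to select either the $a$th survey unit or the $a$th cohort unit. Fit an unweighted logistic regression of survey membership on $x$ to the selected units, subject to $\|\theta\|_1\le\log\Lambda$. Let $\hat\theta$ be the maximizer of smallest Euclidean norm, and put $\hat L(x)=\exp(\hat\theta^Tx)\le\Lambda$.

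*Step 2 (pooling).* Draw independent Poisson counts $N_c$ and $N_s$ with means $n_c/4$ and $\lambda=n/(4\Lambda)$. The run is *valid* if $N_c\le n_c-m$ and $N_s\le n_s-m$. The next $N_s$ survey units are recipients. Each of the next $N_c$ cohort units independently becomes a donor with probability $\hat L(x)/\Lambda$. Pool the recipients and donors in random order.

*Step 3 (hot deck).* Apply Section 4.1 to the design variables of the pool, with $\rho=n/(n+n_c)$. Choose one of the cycles and its direction uniformly at random. Match each recipient to the first donor after it. If there is no donor, use the first unit of the shuffled cohort.

Define $T_{ji}^{RS}$ as the probability that $j$ is matched to $i$, given the samples and given that $j$ is a recipient in a valid run. This matching is weight-blind. It uses $\Lambda$ but not $\alpha$.

**Theorem 2.** *Under* **A1**–**A3** *and* **C1**–**C3**, *with $k\ge2$ and $n\ge2$, the estimator (2.1) based on $T^{RS}$ satisfies*

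$$\{E(\hat\mu^{RS}-\mu)^2\}^{1/2}\le C\big\{(p/n)^{1/2}+n_c^{-\alpha/k}\big\}$$

*(proof in Appendices A.3 and A.4).*

The probabilities $T^{RS}_{ji}$ need not be computed. For each $j$ separately, repeat independent runs until $j$ is a recipient in a valid run, and keep its match. This takes at most $16\Lambda n_s/n$ runs per unit on average. It adds at most $\Lambda^2/(4n_s)$ to the variance of $\tilde\mu_T$, so the proof of Theorem 2 covers this single-donor version too.

### 4.3 The Minimax Rate

**Theorem 3.** *Under* **A1**–**A3**, *for $p>k\ge2$, $\Lambda\ge3$, $0<\alpha\le2$, and $n\ge2$,*

$$\mathcal R(\mathcal P_\alpha)\asymp n^{-1/2}+n_c^{-\alpha/k},\qquad \mathcal R(\mathcal P_{\log})\asymp n^{-1/2}+n_c^{-2/k},$$

*with constants depending only on $p$, $k$, and $\Lambda$. If the shares may depend on the survey weights, the minimax rate over $\mathcal P_{\log}$ is $n^{-1/2}$ (proof in Appendix A.5).*

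Smoothness of the weights beyond two derivatives therefore does not improve the rate, even if they are exactly log-linear. For log-linear weights and $k\le4$, leaving the weights out of the matching costs at most a constant factor. For $k\ge5$, the rate $n_s^{-1/2}$ requires a cohort of size at least of order $n_s^{k/4}$.

# 5 THE EXACT LIMIT WITH MANY DESIGN VARIABLES

Fix $\Gamma>0$. Let $\mathcal G$ be the class in which:

- $x=(1,z^T)^T$, and $z$ is $N(a_c,I_k)$ in the cohort and $N(a_s,I_k)$ in the survey, with unknown means satisfying $|a_c-a_s|\le\Lambda$;
- $d\propto\exp(\beta^Tz)$ with $|\beta|\le\Gamma$, so that $\mathrm{CV}^2\le e^{\Gamma^2}-1$;
- $y\in[0,1]$ has an arbitrary conditional distribution given $z$.

Both propensity models of Wang et al. (2020b) hold in $\mathcal G$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Under* **A1**–**A3**, *suppose that $n_c\to\infty$, $n_s/(\log n_c)^2\to\infty$, and $n_c^{-2/k}\to\tau\in[0,1)$. Then*

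$$\mathcal R(\mathcal G)\to2\Phi\left\{\frac\Gamma2\left(1-\sqrt{1-\tau}\right)\right\}-1$$

*(proof in Appendix A.6).*

Within this range, uniformly consistent weight-blind matching exists exactly when $k=o(\log n_c)$. The limit is approached by a multivariate form of KW,

$$T_{ji}\propto\exp\left\{\frac{|z_i-\hat a_c|^2}{2}-\frac{|z_i-\hat a_s-r(z_j-\hat a_s)|^2}{2(1-r^2)}\right\}, \tag{5.1}$$

where $\hat a_c$ and $\hat a_s$ are the unweighted sample means and $r$ is just below $\sqrt{1-\tau}$. The kernel is centered at the survey unit shrunk toward the survey mean. This rule is an instance of the likelihood encoder of information theory (Song, Cuff, and Poor, 2016). We analyze it by the truncation argument of Chatterjee and Diaconis (2018).

# 6 DISCUSSION

Our results show how far the critique of unweighted matching by Wang et al. (2020b) extends. With few design variables and smooth weights, the SEA can be dropped while the PS fit stays unweighted, and the root-$n$ rate is retained. With five or more design variables and comparable sample sizes, no weight-blind method retains that rate uniformly. This supports the use of the weights in KW.W and KW.S against every choice of weight-blind score or algorithm.

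The lower bounds do not cover negative shares, matching on predicted outcomes, or calibration after matching. Theorem 2 concerns rates only. Its constant has not been optimized, and we have not compared RS with KW.S in finite samples. Variance estimation for RS and its extension to stratified multistage surveys remain open.

**REFERENCE**

Abadie, A., and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, **74**, 235–267.

Andridge, R. R., and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *International Statistical Review*, **78**, 40–64.

Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, **28**, 1099–1135.

Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Gonen, A., and Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *Journal of Machine Learning Research*, **18**.

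He, Z., and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society B*, **78**, 917–931.

Hirukawa, M., and Prokhorov, A. (2018). Consistent estimation of linear regression models using matched data. *Journal of Econometrics*, **203**, 344–358.

Holzmann, H., and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kern, C., Li, Y., and Wang, L. (2021). Boosted kernel weighting: using statistical learning to improve inference from nonprobability samples. *Journal of Survey Statistics and Methodology*, **9**, 1088–1113.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

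Lee, S., and Valliant, R. (2009). Estimation for volunteer panel web surveys using propensity score adjustment and calibration adjustment. *Sociological Methods & Research*, **37**, 319–343.

Li, Y. (2024). Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples. *Survey Methodology*, **50**(1).

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29**, 341–346.

Platzman, L. K., and Bartholdi, J. J. (1989). Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, **36**, 719–737.

Rivers, D. (2007). Sampling for web surveys. *Joint Statistical Meetings*.

Song, E. C., Cuff, P., and Poor, H. V. (2016). The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, **62**, 1836–1849.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

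Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020a). Improving external validity of epidemiologic cohort analyses: a kernel weighting approach. *Journal of the Royal Statistical Society A*, **183**, 1293–1311.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020b). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv:2011.14850.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.

# APPENDIX

### A.1 Proof of Theorem 1

We first recall Shannon's lower bound for quantization (Cover and Thomas, 2006). Fix points $a_1,\dots,a_{n_c}$ and put $\omega=k^{-1}E_s\min_i|z-a_i|^2\in(0,\infty)$. Let $f$ be the equal mixture of the $N(a_i,\omega I_k)$ densities. Since Kullback–Leibler divergence is nonnegative,

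$$h\le-E_s\log f(z)\le\log n_c+\frac k2\log(2\pi e\omega).$$

Hence $\omega\ge\nu n_c^{-2/k}$. Each survey unit is independent of the cohort, so conditioning on the cohort gives

$$E\sum_iT_{ji}|z_j-z_i|^2\ge k\nu n_c^{-2/k}. \tag{A.1}$$

Under $F_u$, the product $d(z)E(y\mid x)$ is constant and therefore equals $\mu$. Because $T$ does not use outcomes,

$$\frac{E(\tilde\mu_T)}{\mu}=\frac1{n_s}E\sum_{j,i}T_{ji}\exp\{\gamma u^T(z_j-z_i)\}.$$

The joint law of $T$ and the covariates does not depend on $u$. Since $\cosh t\ge1+t^2/2$, the average of the exponential over $u$ is at least $1+\gamma^2|z_j-z_i|^2/(2k)$. With (A.1), this proves (3.2) for some $u$.

Finally, $E(\tilde\mu_T)-\mu=E\{\bar d(\hat\mu_T-\mu)\}$, and $\bar d\le e^{2\gamma}$ when $z\in[-1,1]^k$. This gives the second claim. ∎

### A.2 Proof of Lemma 1

Fix a round, omit $t$, and put $a_i=z_i-b_i\in[-2,2]^k$. The gaps between consecutive preimages under $H$ sum to at most one. Since $2/k\le1$, concavity and the Hölder property of $H$ give

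$$\sum_i|a_{\sigma(i)}-a_i|^2\le CM^{1-2/k},$$

where the closing edge is absorbed into $C$. By the Cauchy–Schwarz inequality, replacing $\sigma$ with $\sigma^r$ multiplies this bound by at most $r^2$. Also $\sum_{r\ge1}(1-\rho)\rho^{r-1}r^2\le6$. Therefore $\sum_{i,j}Q_{ij}^\sigma|a_j-a_i|^2\le CM^{1-2/k}$.

Symmetry of $Q^\sigma$ gives $\sum_ib_i^Tg_i=-\frac12\sum_{i,j}Q^\sigma_{ij}(b_j-b_i)^T(z_j-z_i)$. Moreover,

$$|a_j-a_i|^2\ge|z_j-z_i|^2-2(b_j-b_i)^T(z_j-z_i).$$

So in every round,

$$4\sum_i(b_i^t)^Tg_i^t+\sum_{i,j}Q_{ij}^{\sigma_t}|z_j-z_i|^2\le CM^{1-2/k}. \tag{A.2}$$

Let $\eta=1/(2M\sqrt k)$ and let $e$ be a unit vector. Projection onto the ball does not increase the distance to $e$, and $|g_i^t|\le2\sqrt k$. Hence

$$|b_i^{t+1}-e|^2\le|b_i^t-e|^2-2\eta(e-b_i^t)^Tg_i^t+4k\eta^2.$$

Summing over the $M^2$ rounds gives $\sum_t(e-b_i^t)^Tg_i^t\le2M\sqrt k$. Take $e$ in the direction of $\bar g_i=\sum_j\bar Q_{ij}(z_j-z_i)$ and sum over $i$:

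$$\sum_i|\bar g_i|\le M^{-2}\sum_t\sum_i(b_i^t)^Tg_i^t+2\sqrt k.$$

Combining this with the average of (A.2) over $t$ proves the lemma. ∎

### A.3 Accuracy of the Unweighted PS Fit

Let $\varepsilon=E_c|\hat L(x)-L(x)|$, computed with $\hat\theta$ held fixed. We show that

$$E(\varepsilon^2)\le Cp/n, \tag{A.3}$$

by a leave-one-out argument in the style of Gonen and Shalev-Shwartz (2018).

The $m$ units selected in Step 1 are i.i.d., and their log odds of survey membership is $\theta^Tx$. Add one more independent unit. Let $\phi_a(\vartheta)$ be the logistic loss of unit $a$, and let $J(\vartheta)=E\phi_a(\vartheta)$. On the constraint set, the loss as a function of $\vartheta^Tx_a$ has derivative at most one in absolute value. Its second derivative is at least $\kappa=\Lambda/(1+\Lambda)^2$.

Let $\theta^+$ be the fit to all $m+1$ units, let $\theta^{-a}$ be the fit without unit $a$, and put $\zeta=\theta^{-a}-\theta^+$. The two first-order optimality conditions give

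$$\kappa\sum_l(x_l^T\zeta)^2\le\sum_l\{\nabla\phi_l(\theta^{-a})-\nabla\phi_l(\theta^+)\}^T\zeta\le\nabla\phi_a(\theta^{-a})^T\zeta\le|x_a^T\zeta|.$$

Define the leverages $h_a=x_a^T(\sum_lx_lx_l^T)^{\dagger}x_a$, using the Moore–Penrose inverse. They satisfy $\sum_ah_a\le p$ and $(x_a^T\zeta)^2\le h_a\sum_l(x_l^T\zeta)^2$. Thus $|x_a^T\zeta|\le h_a/\kappa$. By exchangeability,

$$(m+1)EJ(\hat\theta)=E\sum_a\phi_a(\theta^{-a})\le E\sum_a\phi_a(\theta^+)+\frac p\kappa\le(m+1)J(\theta)+\frac p\kappa.$$

Since $\nabla J(\theta)=0$, we also have $J(\hat\theta)-J(\theta)\ge\frac\kappa4E_c\{(\hat\theta-\theta)^Tx\}^2\ge\kappa\varepsilon^2/(4\Lambda^2)$. This proves (A.3). ∎

### A.4 Proof of Theorem 2

*Reduction to one run.* Let $y_j$ be the unobserved survey outcomes, and put $B=n_s^{-1}\sum_jd_j(\hat y_j-y_j)$. Since $\hat\mu^{RS}\in[0,1]$,

$$|\hat\mu^{RS}-\mu|\le|B|+\Big|n_s^{-1}\sum_jd_jy_j-\mu\Big|+|\bar d-1|.$$

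The last two terms have second moments at most $\Lambda^2/n_s$, so it suffices to bound $B$.

Extend each shuffled sample with further independent draws, so that Steps 2 and 3 are defined for invalid runs too. For a directed cycle, form the sum

$$\sum_{j\text{ recipient}}d_j\,(y_{\mathrm{match}(j)}-y_j). \tag{A.4}$$

Let $U$ be its average over the $2M^2$ directed cycles, with $U=0$ for an empty pool. Let $V$ indicate a valid run.

Given the original samples with all their outcomes, each survey unit is a recipient in a valid run with probability $E(N_sV)/n_s$. Therefore $E(UV\mid\text{samples})=E(N_sV)B$. Markov's inequality gives

$$E(N_sV)=\lambda P(N_s<n_s-m)\,P(N_c\le n_c-m)\ge\lambda/4.$$

By Jensen's inequality,

$$E(B^2)\le CE(U^2)/n^2. \tag{A.5}$$

*Distribution of the pool.* Condition on the first $m$ units of each shuffled sample and on the coins in Step 1. This fixes $\hat L$ and the outcome $y_*$ of the first cohort unit. Put $\lambda'=n_c/(4\Lambda)$, so that $\rho=\lambda/(\lambda+\lambda')\le n/n_c$.

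The recipients and donors form independent Poisson processes on $(x,y)$, with intensities $\lambda L$ and $\lambda'\hat L$ relative to $P_c$. The pool size $M$ is Poisson with mean at most $n_c/2$, so $E(M^2)\le n_c^2$. Given the unlabeled pool, the cycles are fixed, and the recipient indicators $A_i$ are independent with means

$$\rho_i=\frac{\lambda L(x_i)}{\lambda L(x_i)+\lambda'\hat L(x_i)}.$$

Independently across units, couple $A_i$ to a Bernoulli$(\rho)$ variable $A_i^0$ so that they differ with probability $\delta_i=|\rho_i-\rho|$. Let $U^0$ be $U$ computed with the labels $A^0$. We regard a donor as contributing a zero term to (A.4). Any change of labels then alters each term by at most $\Lambda$.

*Mean under the ideal labels.* We have

$$E(U^0\mid\text{pool})=\rho\sum_{j,i}\bar Q_{ji}d_j(y_i-y_j)+\rho^M\sum_jd_j(y_*-y_j).$$

The last term is at most $\Lambda M\rho^M\le\Lambda\rho$ in absolute value. By symmetry of $\bar Q$, the double sum equals $\sum_iy_i\sum_j\bar Q_{ij}(d_j-d_i)$. This step moves the differences from the outcome to the weights. By **C1** and **C3**, the absolute value of the double sum is at most

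$$\Lambda\sum_i\Big|\sum_j\bar Q_{ij}(z_j-z_i)\Big|+\Lambda\sum_{i,j}\bar Q_{ij}|z_j-z_i|^\alpha.$$

Hölder's inequality bounds the last sum by $M^{1-\alpha/2}(\sum_{i,j}\bar Q_{ij}|z_j-z_i|^2)^{\alpha/2}$. Lemma 1 now gives $|E(U^0\mid\text{pool})|\le C\rho M^{1-\alpha/k}$.

*Variance under the ideal labels.* Fix a directed cycle. Let $K_i$ count the consecutive recipients, other than $i$, immediately before $i$. Changing $A_i^0$ affects at most $1+K_i$ terms of (A.4). Since $P(K_i\ge r)\le2^{-r}$, we have $E(1+K_i)^2\le6$.

The Efron–Stein inequality therefore bounds the conditional variance of (A.4) by $6\Lambda^2\rho M$. By convexity, the same bound holds for the average $U^0$. Taking expectations over the pool and using Jensen's inequality,

$$E\{(U^0)^2\}\le C\big(n^2n_c^{-2\alpha/k}+n\big). \tag{A.6}$$

*Effect of estimating the PS.* Again fix the pool and a directed cycle. For $0\le r<M$, let $E_{i,r}$ be the event that $A_i\ne A_i^0$ and that the $r$ preceding units are recipients under both labelings. Then $P(E_{i,r})\le\delta_i2^{-r}$.

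Suppose the term of unit $j$ differs between the labelings. Moving forward from $j$, including $j$ itself, we must meet a disagreement before meeting a common donor. So the number of differing terms is at most $D=\sum_{i,r}1(E_{i,r})$.

For $i\ne i'$, the events $E_{i,r}$ and $E_{i',r'}$ are independent if their arcs are disjoint. If the arcs meet, the final unit of one lies in the other, and the events are incompatible. With $\Delta=\sum_i\delta_i$, it follows that

$$E(D^2\mid\text{pool})\le(2\Delta)^2+\Delta\sum_{r,r'\ge0}2^{-\max(r,r')}=4\Delta^2+6\Delta.$$

Now $\Delta$ is a sum, over a Poisson process, of terms in $[0,1]$. Hence $\operatorname{Var}(\Delta)\le E(\Delta)$, and

$$E(\Delta)=E_c|(1-\rho)\lambda L-\rho\lambda'\hat L|=(1-\rho)\lambda\varepsilon.$$

Since $\varepsilon\le\Lambda$, averaging over cycles gives $E(U-U^0)^2\le C(n^2\varepsilon^2+n)$. Remove the conditioning on Step 1 and combine this bound with (A.3), (A.5), and (A.6). ∎

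### A.5 Proof of Theorem 3

Theorem 2 gives the upper bounds for weight-blind matching. In the lower bounds, set all covariates other than $z$ and the intercept to zero.

*The term $n^{-1/2}$.* Take $d\equiv1$, and let $z$ be uniform on $[-1,1]^k$ under $P_c$.

First let $P_s=P_c$, and compare outcomes that are independent of $z$ and Bernoulli with means $1/2$ and $1/2+1/(4\sqrt{n_c})$.

Next let $y=(1+z^{(1)})/2$, where $z^{(1)}$ is the first coordinate. Compare $L\equiv1$ with $L=\exp(tz^{(1)})\,t/\sinh t$ at $t=1/(2\sqrt{n_s})$. Here $\|\theta\|_1\le2t\le\log\Lambda$.

In each pair, the Kullback–Leibler divergence between the data distributions is bounded by an absolute constant. The means differ by order $n_c^{-1/2}$ and $n_s^{-1/2}$, respectively. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) gives both lower bounds, for all estimators.

*The term $n_c^{-2/k}$ over $\mathcal P_{\log}$.* Apply Theorem 1 with $z$ uniform on $[-1,1]^k$ in both samples, $\gamma=1$, $c=e^{-1}$, and binary $y$. Then $\nu=2/(\pi e)$ and $\mu=1/(e\sinh1)$. The weight and the norms of its first two derivatives are at most $e/\sinh1<3$, so **C3** holds.

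*The term $n_c^{-\alpha/k}$ over $\mathcal P_\alpha$.* Put $g=\lceil(2n_c)^{1/k}\rceil$ and $t=g^{-\alpha}/2$. Let $z$ be uniform on $\{1/g,\dots,1\}^k$ in both samples. For signs $\xi(z)=\pm1$, take $y=\{1+\xi(z)\}/2$ and $d\propto1+t\xi(z)$. After normalization, $d\le3$ and $|d(z)-d(z')|\le2|z-z'|^\alpha$, so **C3** holds with $v=0$.

For each $\xi$, we have $E_s[\{1+t\xi(z)\}(y-\mu)]=0$. Therefore

$$\frac1{n_s}E\sum_{j,i}T_{ji}\{1+t\xi(z_j)\}(y_j-y_i)\le\frac32E|\hat\mu_T-\mu|.$$

Average over independent fair signs, which are independent of a weight-blind $T$. The summand becomes $\frac t2T_{ji}1\{z_i\ne z_j\}$. With probability at least $1/2$, no cohort unit occupies $z_j$. So some $\xi$ has $E|\hat\mu_T-\mu|\ge t/6$, which has order $n_c^{-\alpha/k}$.

*Matching with the weights.* We use a version of the two-step weights of Li (2024). In $\mathcal P_{\log}$, the observed weights determine $d$ on the affine hull of the survey's design variables. Put $\hat d=d$ on this hull and $\hat d=0$ elsewhere.

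Let $q$ be the $P_s$-probability of falling outside the hull. At most $k+1$ points of any finite collection lie outside the affine hull of the others. Exchangeability then gives $E(q^2)\le E(q)\le(k+1)/(n_s+1)$.

Perform Step 1. For the last $n_c-m$ cohort units, put $W_i=\hat L(x_i)\hat d(z_i)\le\Lambda^2$ and $T_{ji}\propto W_i$, with equal shares if all $W_i$ vanish. With bars denoting averages over these units,

$$|\hat\mu_T-\mu|\le|\overline{Wy}-\mu|+|\overline W-1|.$$

Given Step 1 and the survey, both averages have variance at most $2\Lambda^4/n_c$. Both have absolute bias at most $E_c|\hat L\hat d-Ld|\le\Lambda(\varepsilon+q)$. By (A.3), the mean squared error is at most $Cp/n$. ∎

### A.6 Proof of Theorem 4

Since $\tau<1$, we have $k=O(\log n_c)$. Also $E_s(d^2)\le e^{\Gamma^2}$, so $E|\hat\mu_T-\tilde\mu_T|\le E|\bar d-1|\to0$ for every matching. All limits below are uniform over $\mathcal G$.

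*Upper bound.* Fix $0<r<\sqrt{1-\tau}$. The rule (5.1) is translation invariant, so assume $a_s=0$.

Estimating the means multiplies the shares, before normalization, by $\exp(z_i^T\zeta)$ and a factor free of $i$. Here $\zeta=\hat a_s/(1+r)-(\hat a_c-a_c)$. We have $|\zeta|^2=O_p(k/n)$ and $\max_i|z_i|^2=O_p(\log n_c)$. Hence $\max_i|z_i^T\zeta|=o_p(1)$, and all $\hat y_j$ change by $o_p(1)$ uniformly in $j$. We may therefore use the true means.

Then $T_{ji}\propto\ell(z_j,z_i)$, where $\ell(z,\cdot)$ is the density of $N\{rz,(1-r^2)I_k\}$ relative to $N(a_c,I_k)$. Let $\psi(z)$ be the integral of the regression function of $y$ under the first of these distributions. Define

$$S_y=n_c^{-1}\sum_i\ell(z_j,z_i)y_i,\qquad S_1=n_c^{-1}\sum_i\ell(z_j,z_i).$$

Given $z_j$, these have means $\psi(z_j)$ and $1$.

Put $G=\log n_c+\frac k2\log(1-r^2)$. Since $1-r^2>\tau$, we have $\liminf G/\log n_c>0$. Split each sum according to whether $\ell\le n_ce^{-G/2}$. The lower part has conditional variance at most $e^{-G/2}$. By a change of measure, the upper part has expectation at most

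$$P\{\ell(z,z')>n_ce^{-G/2}\}=P\{|z'-a_c|^2-|z''|^2>G\},$$

where $z,z''$ are independent standard normal vectors and $z'=rz+\sqrt{1-r^2}\,z''$. The variable in the last probability has mean at most $\Lambda^2$ and variance $O(k)$. Chebyshev's inequality shows that the probability tends to zero.

Since $\hat y_j=S_y/S_1\in[0,1]$,

$$E|\hat y_j-\psi(z_j)|\le E|S_y-\psi(z_j)|+E|S_1-1|\to0.$$

By the Cauchy–Schwarz and Chebyshev inequalities, $\hat\mu_T-E_s(d\psi)\to0$ in probability. The difference is bounded, so it also converges in mean square.

Now $E_s(d\psi)$ and $\mu$ are the integrals of the same $[0,1]$-valued regression function under $N(r\beta,I_k)$ and $N(\beta,I_k)$. They differ by at most the total variation distance, which is at most $2\Phi\{\Gamma(1-r)/2\}-1$. Let $r\uparrow\sqrt{1-\tau}$.

*Lower bound.* We may assume $\tau>0$, so that $k\to\infty$. Fix $\sqrt{1-\tau}<r<1$ and take $a_c=a_s=0$. Put $t=\Gamma(1+r)/2$ and $\mathcal A=\{z:\,||z|-\sqrt k|\le k^{1/4}\}$. Draw $u$ uniformly from the unit sphere, and set

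$$d(z)=\exp(\Gamma u^Tz-\Gamma^2/2),\qquad y=y(z)=1\{u^Tz>t,\ z\in\mathcal A\}.$$

Then $\mu\to\Phi(\Gamma-t)$. The covariates and a weight-blind $T$ are jointly independent of $u$.

Call survey unit $j$ *typical* if $z_j\in\mathcal A$ and the cosine between $z_j$ and every cohort vector is at most $r$. For two independent standard normal vectors, one minus the squared cosine has the Beta$\{(k-1)/2,1/2\}$ distribution. Rescaling the beta integral shows that its distribution function at $b$ is at most $b^{(k-1)/2}$. Hence

$$P(j\text{ is not typical})\le o(1)+n_c(1-r^2)^{(k-1)/2}\to0,$$

because $1-r^2<\tau$. By the Cauchy–Schwarz inequality, atypical units contribute $o(1)$ to $E(\tilde\mu_T)$.

Consider any sequence of pairs $z,z'\in\mathcal A$ whose cosine converges to some $r_0\le r$. Writing $u$ as a normalized standard normal vector shows that $(u^Tz,u^Tz')$ converges in law to a standard bivariate normal with correlation $r_0$. The bound $E_u\exp(2\Gamma u^Tz)\le\exp(2\Gamma^2|z|^2/k)$ gives uniform integrability. Therefore

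$$E_u\{d(z)y(z')\}\to\Phi(r_0\Gamma-t)\le\Phi(r\Gamma-t).$$

Cosines lie in a compact set, so the bound $\Phi(r\Gamma-t)+o(1)$ holds uniformly over all pairs in $\mathcal A$ with cosine at most $r$. Cohort units outside $\mathcal A$ have $y=0$.

The shares are nonnegative and sum to one, so $E_uE(\tilde\mu_T)\le\Phi(r\Gamma-t)+o(1)$, uniformly in $T$. Thus some $u$ has

$$\mu-E(\hat\mu_T)\ge\Phi(\Gamma-t)-\Phi(r\Gamma-t)-o(1)=2\Phi\{\Gamma(1-r)/2\}-1-o(1).$$

Letting $r\downarrow\sqrt{1-\tau}$ completes the proof. ∎
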